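# The Loss of Positivity of the Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Tangent Kernel (NTK) of a shallow network is strictly positive definite at initialization once the number of parameters slightly exceeds the number $N$ of training points. Oymak and Soltanolkotabi proved that gradient descent fits arbitrary labels with about $N^2$ parameters, and asked whether a constant multiple of $N$ is enough. We show that the answer is negative. For uniformly distributed inputs of dimension proportional to $N$, their quadratic bound is optimal up to logarithms. One mislabelled point makes the NTK of a ReLU network singular during training, and gradient descent then never reaches zero loss. For the softplus activation it stalls for a superpolynomial time. For a family of input distributions with up to almost $d^{3/2}$ points in dimension $d$, we determine the required width up to logarithms: it is $N$, rather than $N/d$.

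## 1. Introduction

The NTK [10] links the ability of a network to memorize data to the positivity of a matrix. At infinite width the matter is settled: Carvalho, Costa, Mourão and Oliveira [4] proved that the NTK is strictly positive definite for every non-polynomial activation, so that training reaches zero loss. Positivity also holds at much smaller widths. For $N$ random inputs in dimension $d$ and $m$ hidden neurons, the NTK at initialization is bounded away from singularity as soon as $md\ge N\,\mathrm{polylog}\,N$ [11].

It is natural to expect that gradient descent succeeds from the same point on. In 2019, Oymak and Soltanolkotabi [12] proved that it fits arbitrary labels when $md\gtrsim N^2$ (softplus) or $md\gtrsim N^4/d^2$ (ReLU). Their experiments pointed to $md\gtrsim N$, and they posed the problem of closing this gap. Montanari and Zhong [11, Q2] raise a closely related question.

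We prove that the expectation is false, in exactly the model of [12]. The cause is that a bounded function of the inputs can have a linear part of size $\sqrt d$ at one training point. In learning this linear part, the network switches off, at that point, every neuron with a positive output weight. If the point has a positive label, it can no longer be fitted. The main work is to show that fitting the other $N-1$ points never switches one of these neurons back on.

### 1.1. Shallow networks and their tangent kernel

Let $m$ be even and
$$f_W(x)=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma(w_k\cdot x).$$
Half of the fixed output weights $a_k$ equal $1$ and half equal $-1$. We call the neurons *positive* and *negative* accordingly. The activation is the ReLU $\max(h,0)$, with $\sigma'(0)=1$, or the softplus $\log(1+e^h)$.

The training inputs are unit vectors $x_0,\dots,x_n\in\mathbb R^d$, forming the rows of $X$. We put $N=n+1$ and $\kappa=N/d$. The matrix $W^0$ has independent standard Gaussian entries and is independent of the training set. Training follows
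$$W^{t+1}=W^t-\eta\nabla\mathcal L(W^t),\qquad \mathcal L(W)=\frac12\sum_j\big(f_W(x_j)-y_j\big)^2 .$$
A step size is *admissible* if $0<\eta\le\|X\|^{-2}$, which implies $\eta\le1/\kappa$. When $\|y\|=\sqrt N$, this is the model of [12], and the step sizes used there are admissible.

The NTK matrix is
$$\Theta(W)_{ij}=\frac{x_i\cdot x_j}{m}\sum_k\sigma'(w_k\cdot x_i)\,\sigma'(w_k\cdot x_j),$$
and $\Theta_\infty=\mathbb E_{W^0}\Theta(W^0)$. Let $\nu\in(0,1/4]$ be the variance of $\sigma'$ under the standard Gaussian law. *With high probability* means with probability tending to one as $d\to\infty$.

### 1.2. Main results

In the first theorem the labels are those of a half-space, with one of them flipped.

**Theorem 1 (Uniform inputs).** *There are absolute constants $c,C>0$ with the following property. Let the inputs be independent and uniform on the sphere, let $N\ge Cd$ and $m\ge N^{1-c}$, and set*
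$$y_0=1,\qquad y_j=-\operatorname{sign}(x_j\cdot x_0)\quad(j\ge1).$$
*With high probability $\Theta(W^0)\succeq\frac\nu2I$, and for every admissible step size:*

*(a) If $\sigma$ is the ReLU and $m\le d/\log N$, then $\mathcal L(W^t)\to1/2$, and $\Theta(W^t)$ is singular for all large $t$.*

*(b) If $\sigma$ is the softplus and $m\le d/(30\log N)^2$, then $\mathcal L(W^t)\ge1/8$ whenever $1\le\eta t\le\exp\big(\frac1{30}\sqrt{d/m}\big)$.*

**Remark 1.** Take $N=\lceil Cd\rceil$. By [12], gradient descent converges geometrically for both activations when $md\gtrsim N^2$. By Theorem 1, it fails for the ReLU at $md\asymp N^2/\log N$, and stalls for a superpolynomial time for the softplus at $md\asymp N^2/\log^3N$.

The failure in (a) is due to the algorithm, since networks with zero loss exist. Indeed, give the positive and negative neurons the same $m/2$ Gaussian weight vectors. The output vanishes, and the NTK is positive definite by Lemma 1 below. Nearby networks therefore realize all small label vectors, and homogeneity gives the rest.

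To treat larger training sets, we allow the inputs to be thinner in one direction.

**Definition 1.** Let $e$ be a unit vector and $\tau\in(0,1]$. The inputs follow the *$\tau$-model* if $x_0=e$ and
$$x_j=u_je+\bar x_j,\qquad \bar x_j=\sqrt{1-u_j^2}\,\hat x_j\qquad(1\le j\le n).$$
Here $\hat x_j$ is uniform on the unit sphere of $e^\perp$, $u_j/\tau$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^d$, and all these variables are independent. We put $K=\tau^2\kappa$.

**Theorem 2 (Loss of positivity below linear width).** *Fix $\delta\in(0,1/4]$ and $\gamma\in(0,1]$. There are $c,K_0>0$ with the following property. Consider the $\tau$-model with $N\le d^{3/2-\delta}$, $K\ge K_0$ and $m\ge N^{1-c}$. Let*
$$y_0\in[1,\sqrt N],\qquad y_j=-\gamma\operatorname{sign}(u_j)\quad(j\ge1),\qquad R=\gamma\sqrt{\frac N{Km}} .$$
*With high probability $\Theta(W^0)\succeq\frac\nu2I$, and for every admissible step size:*

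*(a) If $\sigma$ is the ReLU and $R\ge\sqrt{\log N}$, then $f_{W^t}(x_0)\le0$ whenever $\eta t\ge1$. Moreover $\mathcal L(W^t)\to y_0^2/2$, and $\Theta(W^t)$ is singular for all large $t$.*

*(b) If $\sigma$ is the softplus and $R\ge30\log N$, then $f_{W^t}(x_0)\le1/2$ whenever $1\le\eta t\le e^{R/30}$.*

**Theorem 3 (Positivity at linear width).** *Fix $\delta\in(0,1/4]$. There is $C$ with the following property. Consider the $\tau$-model with $Cd\le N\le d^{3/2-\delta}$ and $CN\le m\le N^3$. With high probability, for all labels with $\|y\|\le\sqrt N$, all admissible step sizes and all $t$,*
$$\Theta(W^t)\succeq\tfrac\nu4I,\qquad \mathcal L(W^t)\le(1-\nu\eta/8)^{2t}\mathcal L(W^0).$$

**Remark 2.** Choose $\tau$ so that $K=K_0$. For the ReLU, the two theorems place the width needed to fit all labels between $N/(K_0\log N)$ and $CN$.

The unfitted part of the labels can also be large. The choice $y_0^2=N-\gamma^2n$ gives $\|y\|^2=N$, and the loss then stays above $1-\gamma^2$ times that of the zero predictor. This applies to uniform inputs as well.

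For well-conditioned inputs that need not be identically distributed, the restriction $m\ge N^{1-c}$ can be removed.

**Corollary 1 (Smaller widths).** *Fix $\delta\in(0,1/4]$ and let $\sigma$ be the ReLU. There is $C$ with the following property. Suppose that $Cd\le N\le d^{2-\delta}$, that $m\to\infty$, and that $m\le\min\{N/(C\log N),\,d^{3/2-\delta}\}$. There is a random training set with labels $\pm1$ such that, with high probability,*
$$\|X\|^2\le CN/d,\qquad\Theta_\infty\succeq\tfrac{3\nu}4I,$$
*and $\mathcal L(W^t)\ge1/2$ for all admissible $\eta$ and all $t\ge1/\eta$. If $md\ge CN\log N$, then also $\Theta(W^0)\succeq\frac\nu2I$.*

**Remark 3.** Our results concern fixed output weights of equal size and networks without biases. We have not optimized $c$, so Theorem 1 covers uniform inputs only for $N\le d^{1+O(c)}$. Nothing here excludes convergence with $O(N)$ parameters when the labels are independent of the inputs.

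### 1.3. Related work

Du et al. [8] proved convergence at polynomial width by bounding the number of ReLU gates that switch during training. This was sharpened in [12], and for the ReLU by Razborov [13]. We use both the counting of switched gates and the averaged Jacobian of [12].

Networks with nearly $N$ parameters are known to be able to interpolate [3, 11]. Gradient descent finds an interpolant if the output is centred and sufficiently amplified [5], and Bombari, Amani and Mondelli [1] use such an initialization for deep networks. Our theorems show that this change of scale cannot in general be dispensed with. Daniely [7] classifies random labels with nearly $N$ parameters, and Dana, Bach and Pillaud-Vivien [6] obtain logarithmic width when the dimension is much larger than $N$.

Holzmüller and Steinwart [9] and Boursier and Flammarion [2] exhibit failures of ReLU training on specially structured data, the latter at small initialization. We know of no earlier polynomial separation, on uniformly distributed inputs, between the width at which the initial NTK becomes positive and the width at which gradient descent fits all labels.

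### 1.4. Paper overview

Section 2 treats the easier case of linear width, where we prove Theorem 3 and the estimates on gates used later. Section 3 shows that the linearized dynamics does not concentrate on any one sample or neuron. Section 4 transfers this property to gradient descent and proves the negative results.

## 2. Positivity during training I: warm-up at linear width

Throughout, the inputs follow the $\tau$-model, $d$ is large, and
$$C_0d\le N\le d^{3/2-\delta},\qquad d^{3/4}\le m\le N^3,\qquad\omega:=d^{-\delta/4},$$
where $C_0$ is a large constant. Constants $C$ may depend on $\delta$ and $\gamma$, but not on $K$. We write $\circ$ for the entrywise product and $\operatorname{av}_k$ for the average over neurons.

For $\Gamma\in[-1,1]^{m\times N}$, define $J_\Gamma:\mathbb R^{m\times d}\to\mathbb R^N$ by
$$(J_\Gamma Z)_j=m^{-1/2}\sum_ka_k\Gamma_{kj}\,Z_k\cdot x_j .$$
Then
$$\|J_\Gamma^\top v\|^2=\operatorname{av}_k\|X^\top(\Gamma_k\circ v)\|^2,\qquad\|J_\Gamma\|\le\|X\|. \tag{2.1}$$
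Put $h^t_{kj}=w_k^t\cdot x_j$, and define the gates and averaged gates
$$\Gamma^t_{kj}=\sigma'(h^t_{kj}),\qquad\tilde\Gamma^t_{kj}=\int_0^1\sigma'\big((1-s)h^t_{kj}+sh^{t+1}_{kj}\big)\,ds.$$
Let $f^t$ be the vector of outputs and $r^t=y-f^t$. We have $\Theta(W^t)=J_{\Gamma^t}J_{\Gamma^t}^\top$ and
$$W^{t+1}-W^t=\eta J_{\Gamma^t}^\top r^t,\qquad r^{t+1}=r^t-J_{\tilde\Gamma^t}(W^{t+1}-W^t). \tag{2.2}$$

Let $G,\bar G,\hat G$ be the Gram matrices of the $x_j$, $\bar x_j$, $\hat x_j$. Define $J^\perp_\Gamma$ in the same way as $J_\Gamma$, using $\bar x_1,\dots,\bar x_n$. Finally, set
$$S=2\Gamma^0-1,\qquad\Theta^\perp=J^\perp_{\Gamma^0}J^{\perp\top}_{\Gamma^0},\qquad A=\tfrac14\hat G+\nu I+\frac{\nu_1}{d-1}\mathbf 1\mathbf 1^\top,$$
where $\nu_p$ is the square of the $p$-th normalized Hermite coefficient of $\sigma'$.

### 2.1. Estimates at initialization

Besides scalar and Gaussian concentration, we use four standard facts.

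- **(F1)** [16, Theorem 5.39]. If an $s\times p$ matrix has independent, isotropic, uniformly sub-Gaussian rows, its singular values are within $C\sqrt p+t$ of $\sqrt s$ with probability at least $1-2e^{-t^2/C}$.
- **(F2)** [16, Theorem 5.62]. Let $Q$ be the Gram matrix of $n$ independent unit vectors in dimension at least $n$, each with second moment matrix proportional to the identity. Then $\mathbb E\|Q-I\|\le C\big(\log n\cdot\mathbb E\max_i\sum_{j\ne i}Q_{ij}^2\big)^{1/2}$.
- **(F3)** [15]. Let $Q$ be a sum of independent positive semi-definite $N\times N$ matrices of norm at most $\rho$. Then $\|Q\|\le C(\|\mathbb EQ\|+\rho\log N)$ with probability at least $1-1/N$. If $\mathbb EQ=I$ and $t\le1$, then $\mathbb P(\|Q-I\|>t)\le2Ne^{-t^2/(3\rho)}$.
- **(F4)** [14]. If $v$ has independent, centred, uniformly sub-Gaussian entries and $Q$ is fixed, then $|v^\top Qv-\mathbb Ev^\top Qv|\le C_p\|Q\|_F\log N$ with probability at least $1-N^{-p}$.

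**Lemma 1.** *With high probability the following hold.*

*(a) The $d-1$ nonzero eigenvalues of $\hat G$ lie in $[0.9\kappa,1.1\kappa]$. Also $\|X\|^2\le C\kappa$ and $\|u\|^2\le2K$. For $i\ne j$ and every set $F$ of rows,*
$$u_j^2\le\frac{CK\log N}N,\qquad\hat G_{ij}^2\le\frac{C\log N}d,\qquad\|X_F\|^2\le C\Big(1+\frac{|F|\log N}d\Big).$$

*(b) All $|h^0_{kj}|\le C\sqrt{\log N}$. For all $\zeta\in\mathbb R$ and $\theta\ge d^{-1/2}$, each row and each column of $(h^0_{kj})$ has at most a fraction $C_1\theta$ of its entries in $[\zeta-\theta,\zeta+\theta]$.*

*(c) $\|f^0\|\le2\sqrt N$ and $\|S\|^2\le C(m\kappa+N\log N)$.*

*(d) $\Theta(W^0)\succeq\frac\nu2I$, $\ \|\bar G-\hat G\|\le\omega$, and $\|A^{-1/2}\Theta^\perp A^{-1/2}-I\|\le\omega$.*

*Proof.* Part (a) follows from scalar concentration, from (F1) applied to the vectors $\sqrt{d-1}\,\hat x_j$, and from a union bound over $F$.

For (b), given $X$, the entries of a column are independent standard Gaussians. Given $W^0$ and $u$, the entries of row $k$ with $j\ge1$ are independent. They have bounded densities when $\|w^0_k-(w^0_k\cdot e)e\|^2\ge d/2$ and all $u_j^2\le1/2$, which holds with high probability. Now apply Chernoff's bound to a grid of intervals of length $d^{-1/2}$.

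Since $\sigma'-\frac12$ is odd almost everywhere,
$$\mathbb E\,\sigma'(w\cdot x_i)\sigma'(w\cdot x_j)=\tfrac14+\vartheta(G_{ij}),\qquad\vartheta(t)=\sum_{p\text{ odd}}\nu_pt^p,\qquad\vartheta(1)=\nu.$$
Thus the rows of $S$ have second moment matrix $4\vartheta(G)$, with $\vartheta$ applied entrywise. This has norm at most $\|G\|$, and (F3) gives the bound on $S$. Each $f^0_j$ is centred with variance at most $1$, and $\|f^0\|$ is $\|X\|$-Lipschitz in $W^0$. This proves (c).

For (d), taking expectations over $W^0$ gives
$$\Theta_\infty=\tfrac14G+G\circ\vartheta(G),\qquad\mathbb E\Theta^\perp=\tfrac14\bar G+\bar G\circ\vartheta(G).$$
For distinct $i,j\ge1$, the entries of the two Hadamard products equal
$$\nu_1\hat G_{ij}^2+\iota\,\nu_1u_i\bar G_{ij}u_j+O(d^{-2}\log^2N),$$
with $\iota=2$ and $\iota=1$ respectively. Their diagonal entries are $\nu+O(d^{-1}\log N)$. In the first, the entries with $i=0\ne j$ are $O(d^{-1}\log N)$. The matrices $(u_i\bar G_{ij}u_j)$ and $\bar G-\hat G$ have norm $O(\kappa d^{-1}\log N)$.

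Apply (F2) to the normalized matrices $\hat x_j\hat x_j^\top-I/(d-1)$. They satisfy its hypothesis because rotations act irreducibly on traceless symmetric matrices. With high probability, the off-diagonal part of $\big(\hat G_{ij}^2-\frac1{d-1}\big)$ therefore has norm at most $\epsilon_N=\sqrt Nd^{-1}\log^2N$. Hence
$$\Theta_\infty\succeq(\nu-C\epsilon_N)I,\qquad\|\mathbb E\Theta^\perp-A\|\le C\epsilon_N. \tag{2.3}$$
The proof of (2.3) needs only $N\le d^{2-\delta}$. Both $\Theta(W^0)$ and $\Theta^\perp$ are sums of $m$ independent matrices of norm at most $C\kappa/m$. Normalize them by their expectations and apply (F3). Since $\epsilon_N+\sqrt{\kappa\log N/m}=o(\omega)$, (d) follows. ∎

We work on the event of Lemma 1 from now on.

### 2.2. How many gates can change

Given the iterates $W^0,\dots,W^T$, define
$$L_k=\sum_{t<T}\|w_k^{t+1}-w_k^t\|,\qquad L_{kj}=\sum_{t<T}|h^{t+1}_{kj}-h^t_{kj}|,$$
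$$\Delta_{kj}=\max_{t\le T}\Gamma^t_{kj}-\min_{t\le T}\Gamma^t_{kj},\qquad\varphi_j=\operatorname{av}_k\Delta_{kj}.$$
Since $\sigma'$ is monotone, $\Delta$ dominates $|\Gamma^t-\Gamma^0|$ entrywise for $t\le T$, and $|\tilde\Gamma^t-\Gamma^0|$ for $t<T$.

**Lemma 2.** *(i) If $\theta\ge d^{-1/2}$ and $\operatorname{av}_kL_{kj}^2\le\theta^3$, then $\varphi_j\le C\theta$.*

*Suppose now that $\operatorname{av}_kL_k^2\le\Lambda$ and $\max_kL_k^2\le\Lambda\kappa$, where $1\le\Lambda\le d^{\delta/2}$. Then:*

*(ii) $\|J_D^\top v\|^2\le C\sum_j(\varphi_j+\omega^2)v_j^2$ whenever $|D|\le\Delta$ entrywise.*

*(iii) $\max_k\sum_j\Delta_{kj}\le C\omega^2N$ and $\sum_j\varphi_j\le C\Lambda\omega^2d$.*

*(iv) At most $C\Lambda\omega^{-3/2}$ indices have $\varphi_j>\omega^{1/2}$.*

*Proof.* Write $\sigma'(h)=\mathbb P(\zeta\le h)$, where $\zeta=0$ for the ReLU and $\zeta$ is logistic for the softplus. For fixed $\zeta$, let
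$$F_k=\{j:\min_th^t_{kj}<\zeta\le\max_th^t_{kj}\},$$
and let $\varphi_j(\zeta)$ be the fraction of $k$ with $j\in F_k$. Then $\Delta_{kj}=\mathbb P(j\in F_k)$ and $\varphi_j=\mathbb E\varphi_j(\zeta)$.

If $j\in F_k$, then $|h^0_{kj}-\zeta|\le L_{kj}$. Lemma 1(b) and Markov's inequality give (i). By Minkowski's inequality, every $F\subset F_k$ satisfies
$$\sum_{j\in F}(h^0_{kj}-\zeta)^2\le\|X_F\|^2L_k^2\le C\Big(1+\frac{|F|\log N}d\Big)L_k^2. \tag{2.4}$$

Call $j\in F_k$ *near* if $|h^0_{kj}-\zeta|\le d^{-1/4}$, and *far* otherwise. Let $F_k'$ be the set of far indices. Since $L_k^2\le d^{1/2-\delta/2}$, (2.4) gives
$$|F_k'|\le C\Lambda\kappa\sqrt d\le Cd^{1-\delta/2},\qquad\text{and so}\qquad\|X_{F_k'}\|\le C.$$
The near indices fill at most a fraction $C_1d^{-1/4}$ of each row and column.

Let $D$ have entries in $[-1,1]$, with row $k$ supported on $F_k$. Splitting $D$ into far and near entries in (2.1), we get
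$$\|J_D^\top v\|^2\le C\sum_j\varphi_j(\zeta)v_j^2+C(1+\kappa d^{-1/4}\log N)\,d^{-1/4}\|v\|^2.$$
The last coefficient is at most $C\omega^2$. A general $D$ with $|D|\le\Delta$ is the expectation over $\zeta$ of the matrix $(D_{kj}/\Delta_{kj})1_{j\in F_k}$, with $0/0=0$. Jensen's inequality gives (ii).

The near and far counts give $|F_k|\le CNd^{-1/4}$, which is the first half of (iii). For the second half, put $\theta=|F_k|/(2C_1N)$. Either $\theta<d^{-1/2}$, or half of $F_k$ satisfies $|h^0_{kj}-\zeta|>\theta$. So (2.4) yields
$$|F_k|\le C\Big(Nd^{-1/2}+(NL_k)^{2/3}+NL_k\sqrt{d^{-1}\log N}\Big).$$
Average over $k$ and use $N\le d^{3/2-\delta}$.

Finally, suppose $\varphi_j(\zeta)\ge\omega^{1/2}/2$. Half of the $k$ with $j\in F_k$ then have $|h^0_{kj}-\zeta|>\varphi_j(\zeta)/(2C_1)\ge d^{-1/4}$. Summing (2.4) over the sets $F'_k$ gives
$$\sum_j\big(\varphi_j(\zeta)-\omega^{1/2}/2\big)_+^3\le C\Lambda.$$
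By convexity the same holds for $\varphi_j$, and (iv) follows. ∎

**Lemma 3.** *Let $\lambda=\sqrt{\nu/2}$. There is $c_1>0$ such that, under the hypotheses of Lemma 2(ii), the bound $\max_j\varphi_j\le c_1$ implies, for every $v$,*
$$\|J_{\Gamma^t}^\top v\|\ge0.96\,\lambda\|v\|\quad(t\le T),\qquad\|v-\eta J_{\tilde\Gamma^t}J_{\Gamma^t}^\top v\|\le\|v\|-\tfrac\lambda3\eta\|J_{\Gamma^t}^\top v\|\quad(t<T).$$
*The same holds if the index $0$ is deleted.*

*Proof.* For small $c_1$, Lemma 2(ii) puts $J_{\Gamma^t}$ and $J_{\tilde\Gamma^t}$ within $\lambda/25$ of $J_{\Gamma^0}$. Lemma 1(d) then gives the first inequality. Write $\ell=\|J_{\Gamma^t}^\top v\|$. We have $\|(J_{\tilde\Gamma^t}-J_{\Gamma^t})^\top v\|\le\ell/10$, so
$$\|v-\eta J_{\tilde\Gamma^t}J_{\Gamma^t}^\top v\|^2\le\|v\|^2-1.8\eta\ell^2+\eta^2\|X\|^2\ell^2\le\|v\|^2-0.8\eta\ell^2.$$
Take square roots and use the first inequality. Deleting a row preserves all the operator bounds used. ∎

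*Proof of Theorem 3.* We show by induction on $T$ that
$$\sum_{t<T}\eta\big(\|J_{\Gamma^t}^\top r^t\|+\|r^t\|\big)\le C_2\sqrt N. \tag{2.5}$$
By (2.2) and Minkowski's inequality, (2.5) implies $\operatorname{av}_kL_k^2\le C_2^2N/m$ and $L_k^2\le CC_2^2\kappa N/m$. Since $L_{kj}\le L_k$, Lemma 2(i) gives $\max_j\varphi_j\le c_1$ when $m/N$ is large enough.

Summing Lemma 3 over $t<T$, and using $\eta\|J_{\Gamma^T}^\top r^T\|\le\|r^T\|$, we obtain
$$\sum_{t\le T}\eta\|J_{\Gamma^t}^\top r^t\|\le\tfrac3\lambda\|r^0\|\le\tfrac9\lambda\sqrt N.$$
With the first inequality of Lemma 3, this gives (2.5) for $T+1$, for a constant $C_2$ depending only on $\lambda$. So Lemma 3 applies at all times, and it gives both conclusions. ∎

## 3. Delocalization of the linearized dynamics

When $m<N$, a neuron may travel a distance larger than one, so the length of its path no longer protects the gates of each sample. We need to know that the motion is spread over the samples and the neurons.

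Assume from now on the hypotheses of Theorem 2, including the lower bound on $R$. **Vectors and matrices indexed by samples now involve only $j=1,\dots,n$.** The point $x_0=e$ is treated separately.

We write $p\prec q$ if $p\le C(N/m)^Cq$. Since $N/m\ge K\log N$, this absorbs powers of $K$ and $\log N$. In particular $\|u\|\prec1$ and $|u_j|\prec N^{-1/2}$. We choose $c$ so small that each of the finitely many hidden factors below is at most $\omega^{-1/100}$.

Let $M=I-\eta A$ and $\|v\|_A=\|A^{1/2}v\|$. By Lemma 1, $\nu I\preceq A\preceq\frac\kappa2I$ and $\bar G\preceq CA$. Each eigenvalue $\alpha$ of $A$ satisfies $\alpha(1-\eta\alpha)^t\le\min\{\kappa,\,Ce^{-\nu\eta t/2}/(\eta t)\}$. Therefore
$$\sum_{t\ge0}\eta\|AM^t\|\le C\log N. \tag{3.1}$$

Put
$$z_k=u\circ S_k,\qquad\psi_t=\frac{\tau^2}d\operatorname{tr}M^t,\qquad\beta=\gamma\,\frac{\mathbb E|u_1|}{\mathbb Eu_1^2}.$$
Let $\mathcal V=\{y/\sqrt N,\ f^0/\sqrt N,\ u,\ z_1,\dots,z_m\}$. Let $\mathcal P$ consist of the following pairs $(g,v)$:

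- $g$ is a column of $I$ or of $\bar G$, and $v\in\mathcal V$;
- $g=z_k$, and $v$ is any other member of $\mathcal V$;
- $g=u$ and $v=f^0/\sqrt N$.

**Lemma 4.** *With high probability, for all $\eta\in(0,1/\kappa]$,*
$$\sum_{t\ge0}\eta\Big(\max_{(g,v)\in\mathcal P}|g^\top M^tv|+|u^\top M^tu-\psi_t|+N^{-1/2}|u^\top M^ty+\beta\psi_t|\Big)\prec\omega.$$

*Proof.* Fix $Q=M^t$, which depends only on the $\hat x_j$. We first show that the bracket is $\prec\omega\|AQ\|$. On the event of Lemma 1, each estimate will fail with probability at most $N^{-p}$, for any fixed $p$. Every first member $g$ of a pair has $\|A^{-1}g\|\prec1$, and so $\|Qg\|\prec\|AQ\|$.

*The vectors $u$ and $y/\sqrt N$.* Each has independent centred entries, sub-Gaussian at scale $\prec N^{-1/2}$, and is independent of $Q$ and $\hat G$. This handles their pairings with columns of $I$ and $\hat G$. Replacing $\hat G$ by $\bar G$ costs $\prec\omega\|Q\|$. By (F4) and polarization, the last two terms of the bracket are $\prec N^{-1/2}\|Q\|$.

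*The vector $f^0$.* If $g'$ depends only on $X$, then $g'\cdot f^0$ is a centred, $\|X\|\|g'\|$-Lipschitz function of $W^0$. Hence $|g'\cdot f^0|/\sqrt N\prec d^{-1/2}\|g'\|$.

*The vectors $z_k$.* We claim that
$$|g'\cdot z_k|\prec d^{-1/6}\|g'\|$$
if $g'$ depends only on $X$ and on the other neurons. For the softplus, $g'\cdot z_k$ is an odd function of $w_k^0$ with Lipschitz constant at most $\|X\|\,\|g'\circ u\|\prec d^{-1/2}\|g'\|$.

For the ReLU, replace $\operatorname{sign}(h)$ by $d^{1/3}h$ truncated to $[-1,1]$. The resulting function is odd, with Lipschitz constant $\prec d^{-1/6}\|g'\|$. By Lemma 1(b), the replacement changes $z_k$ by $\prec d^{-1/6}$ in norm. The claim follows by Gaussian concentration.

This covers the remaining pairs. For $(z_k,f^0/\sqrt N)$, first remove from $f^0$ the contribution of neuron $k$, which has norm $\prec1$.

*Uniformity.* Consider $(I-\eta A)^{s/\eta}$ for $0<\eta\le1/\kappa$ and $0\le s\le10\nu^{-1}\log N$. Its derivatives in $\eta$ and $s$ are bounded by a power of $N$. A grid of polynomial size therefore approximates all these matrices within $N^{-10}$. The estimates above apply to each grid point, so we may take a union bound and sum using (3.1). Larger times are negligible because $\|M^t\|\le e^{-\nu\eta t}$. ∎

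## 4. Positivity during training II: its loss below linear width

Let $\xi_k^t=w_k^t\cdot e$ be the preactivation of neuron $k$ at $x_0$. That point acts on the neuron through the *impulses*
$$p_k^t=\frac\eta{\sqrt m}\big(y_0-f_{W^t}(e)\big)\sigma'(\xi_k^t),\qquad P_k^t=\sum_{s<t}p_k^s .$$
Thus $W^{t+1}-W^t=\eta J_{\Gamma^t}^\top r^t+(a\circ p^t)e^\top$. In particular,
$$a_k(\xi_k^t-\xi_k^0)=P_k^t+\frac1{\sqrt m}\sum_{s<t}\eta\,(u\circ\Gamma_k^s)\cdot r^s. \tag{4.1}$$

The scale of the motion along $e$ is
$$b=\frac{2\beta}{\sqrt m}=\big(\sqrt{8/\pi}+o(1)\big)R\in[1.59R,\ 1.6R].$$
Since $m\le N/\log N$, with high probability
$$\max_k|\xi_k^0|\le\sqrt{2\log N}\le0.89\,b. \tag{4.2}$$
We work on the intersection of (4.2) with the events of Lemmas 1 and 4. The rest of the argument is deterministic. Put
$$K_1=\frac{(n-d)\tau^2}d\in[K/2,K],\qquad\mu=\eta\big(\nu+K_1/4\big)\le1,\qquad t_0=\lceil5/\mu\rceil.$$
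Then $\eta t_0\le C/K\le1$ for $K_0$ large.

**Proposition 1.** *Let $T\ge0$, and for the softplus assume $\eta T\le e^{b/40}$. Then:*

*(H1) Inequality (2.5) holds, for a constant $C_2$ depending only on $\sigma$.*

*(H2) Every neuron satisfies $\sum_{t<T}|p_k^t|\le5b$, and $|\xi_k^t|\le5b$ for $t\le T$. Every positive neuron satisfies $\xi_k^t\le-b/20$ for $t_0\le t\le T$.*

*(H3) The iterates up to time $T$ satisfy $\max_{j\ge1}\varphi_j\le\omega^{1/7}$.*

The case $T=0$ is clear. In the next three subsections we assume the statements for $T$ and prove them for $T+1$. No constant depends on $T$.

### 4.1. The points other than $x_0$

By (H1), (H2) and (4.1), the hypotheses of Lemma 2 hold with $\Lambda=CN/m$, and
$$\sum_{t<T}|\xi_k^{t+1}-\xi_k^t|\prec1\qquad\text{for every }k. \tag{4.3}$$
By (H3), Lemma 3 applies with the index $0$ deleted. For $t<T$ it gives
$$\|r^{t+1}\|\le\|r^t\|-\tfrac\lambda3\eta\|J_{\Gamma^t}^\top r^t\|+\frac{\|u\|}{\sqrt m}\sum_k|p_k^t|.$$
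The last terms sum to at most $5b\sqrt m\,\|u\|\le12\sqrt N$. Summing as in the proof of Theorem 3 proves (H1) for $T+1$.

We now compare $r^t$ with a linear system in which all motion along $e$ is an external force. Write $\dot\xi_k^t=\xi_k^{t+1}-\xi_k^t$, and define
$$\tilde r^0=r^0,\qquad\tilde r^{t+1}=M\tilde r^t-\frac1{2\sqrt m}\sum_ka_k\dot\xi_k^t\,(u+z_k). \tag{4.4}$$
By (4.3), the absolute values of all the forcing coefficients sum to $\prec\sqrt N$. Solving (4.4) and applying Lemma 4 gives, for every $k$,
$$\sum_{t\le T}\eta\big(\|\tilde r^t\|_\infty+\|\bar G\tilde r^t\|_\infty+|z_k\cdot\tilde r^t|\big)\prec\omega\sqrt N. \tag{4.5}$$
Here the pair $(z_k,z_k)$, which is not in $\mathcal P$, contributes only $\prec m^{-1/2}$.

**Lemma 5.** *The quantity $Z=\sum_{t\le T}\eta\|r^t-\tilde r^t\|_A$ satisfies $Z\prec\omega^{1/4}\sqrt N$.*

*Proof.* The preactivations evolve by
$$h^{t+1}_{kj}-h^t_{kj}=\frac{\eta a_k}{\sqrt m}V^t_{kj}+u_j\dot\xi_k^t,\qquad V^t_{kj}=\sum_i\bar G_{ji}\Gamma^t_{ki}r^t_i. \tag{4.6}$$
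Put $D^t=\Gamma^t-\Gamma^0$ and $\tilde D^t=\tilde\Gamma^t-\Gamma^0$. Suppressing $t$, we have
$$V_{kj}=\tfrac12(\bar Gr)_j+\bar G_{jj}\big(\Gamma_{kj}-\tfrac12\big)r_j+\sum_{i\ne j}\bar G_{ji}\big(\tfrac12S_{ki}+D_{ki}\big)r_i.$$
The off-diagonal entries of $\bar G$ are $\prec d^{-1/2}$. So the root mean square over $k$ of the last sum is
$$\prec\Big(\frac{\|S\|}{\sqrt{md}}+\Big(\frac1d\sum_i\varphi_i\Big)^{1/2}\Big)\|r\|\prec\omega\|r\|,$$
by Lemmas 1(c) and 2(iii). Hence
$$(\operatorname{av}_kV_{kj}^2)^{1/2}\prec Y_j:=|r_j|+|(\bar Gr)_j|+\omega\|r\|. \tag{4.7}$$
For a set $H$ of at most $d$ indices, Lemma 1(a) gives $\|(\bar Gv)_H\|\prec\|v\|_A$. Together with (4.5), this yields
$$\sum_{t\le T}\eta\|Y^t_H\|\prec|H|^{1/2}\omega\sqrt N+Z. \tag{4.8}$$

Subtracting (4.4) from the residual equation in (2.2), we find
$$r^{t+1}-\tilde r^{t+1}=M(r^t-\tilde r^t)-E^t,$$
$$E^t=\eta(\Theta^\perp-A)r^t+\eta J^\perp_{\Gamma^0}J^{\perp\top}_{D^t}r^t+\eta J^\perp_{\tilde D^t}J^{\perp\top}_{\Gamma^t}r^t+\frac1{\sqrt m}\sum_ka_k\dot\xi_k^t\,u\circ\tilde D_k^t.$$
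By (3.1), $Z\prec\sum_{t<T}\|A^{-1/2}E^t\|$. We bound the four contributions to this sum. Let $H=\{j\ge1:\varphi_j>\omega^{1/2}\}$, so that $|H|\prec\omega^{-3/2}$ by Lemma 2(iv).

1. Lemma 1(d) gives $\|A^{-1/2}(\Theta^\perp-A)r^t\|\le C\omega\|J_{\Gamma^0}^\top r^t\|$. By Lemma 2(ii) and (H1), the first term contributes $\prec\omega\sqrt N$.

2. We have $\|A^{-1/2}J^\perp_{\Gamma^0}\|\le2$. Lemma 2(ii) and (H3) give
$$\|J_{D^t}^{\perp\top}r^t\|\prec\omega^{1/4}\|r^t\|+\omega^{1/14}\|Y^t_H\|.$$

3. By Lemma 2(ii), the coordinates of $J^\perp_{\tilde D^t}J^{\perp\top}_{\Gamma^t}r^t$ outside $H$ have norm $\prec\omega^{1/4}\|J_{\Gamma^t}^\top r^t\|$. Its $j$-th coordinate is $\operatorname{av}_k\tilde D^t_{kj}V^t_{kj}$, whose absolute value is $\prec\sqrt{\varphi_j}\,Y_j^t$. So the coordinates in $H$ have norm $\prec\omega^{1/14}\|Y_H^t\|$.

4. Lemma 2(iii) gives $\|u\circ\tilde D_k^t\|\prec\omega$. By (4.3), the last term contributes $\prec\omega\sqrt N$.

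Adding these bounds and using (H1) and (4.8), we get
$$Z\prec\omega^{1/4}\sqrt N+\omega^{1/14}Z.$$
The hidden factor is at most $\omega^{-1/100}$, so the last term can be absorbed. ∎

### 4.2. The point $x_0$

The next lemma says that the other points push all positive neurons along $e$ by one common amount, and all negative neurons by the opposite amount. Let $\varepsilon=1/100$ and $\bar P^t=\operatorname{av}_kP_k^t$.

**Lemma 6.** *If $K_0$ is large enough, then for $t\le T+1$ and every $k$,*
$$\xi_k^t=\xi_k^0+a_k\big(P_k^t-q^t+\epsilon_k^t\big),\qquad|\epsilon_k^t|\le\varepsilon b. \tag{4.9}$$
*Here $q^0=0$ and, with $\bar\epsilon^t=\operatorname{av}_k\epsilon_k^t$ and a constant $\chi\in[0.99,1]$,*
$$q^{t+1}=(1-\mu)q^t+\mu\chi\big(b+\bar P^t+\bar\epsilon^t\big). \tag{4.10}$$

*Proof.* In (4.1), write $u\circ\Gamma_k^s=\frac12u+\frac12z_k+u\circ D_k^s$. By Lemma 2(iii), (H1), (4.5) and Lemma 5,
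$$a_k(\xi_k^t-\xi_k^0)=P_k^t+\frac1{2\sqrt m}\sum_{s<t}\eta\,u\cdot\tilde r^s+o(1),$$
where the error is $\prec\omega^{1/4}$ uniformly in $k$ and $t$.

Let $B^t=\operatorname{av}_ka_k(\xi_k^t-\xi_k^0)$. The coefficient of $u$ in (4.4) is $-\frac{\sqrt m}2(B^{t+1}-B^t)$. Solving (4.4) and applying Lemma 4, we obtain
$$\begin{aligned}\frac1{2\sqrt m}\sum_{s<t}\eta\,u\cdot\tilde r^s&=-\frac14\sum_{s<t}\eta\Big(b\psi_s+\sum_{i<s}\psi_{s-1-i}(B^{i+1}-B^i)\Big)+o(1)\\&=-\frac14\sum_{s<t}\eta\,\psi_s\,(b+B^{t-1-s})+o(1).\end{aligned}$$

The $n-d$ smallest eigenvalues of $A$ equal $\nu$, and the $d-1$ largest are at least $\kappa/5$. Therefore
$$\psi_s=K_1(1-\eta\nu)^s+\psi_s',\qquad\psi_s'\ge0,\qquad\sum_s\eta\psi_s'\le\frac{\tau^2}d\Big(\frac{5d}\kappa+\frac1\nu\Big)\le\frac CK.$$
Since $|B^s|\le6b$ for $s\le T$, the contribution of $\psi'$ is at most $Cb/K$. This proves (4.9) with
$$q^t=\frac{K_1}4\sum_{s<t}\eta(1-\eta\nu)^s(b+B^{t-1-s}).$$
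This sequence satisfies $q^{t+1}=(1-\eta\nu)q^t+\frac{\eta K_1}4(b+B^t)$. Averaging (4.9) gives $B^t=\bar P^t-q^t+\bar\epsilon^t$. Substituting yields (4.10), with $\chi=K_1/(K_1+4\nu)$. ∎

We can now prove (H2) for $T+1$. For $t\le T$ we have $|f_{W^t}(e)|\le\sqrt m(1+5b)$. Since $\sqrt{N/m}=\sqrt KR/\gamma$, it follows that
$$|p_k^t|\le C\eta\sqrt K\,b\,\sigma'(\xi_k^t). \tag{4.11}$$

Call an impulse *negligible* if $t<t_0$ or $\xi_k^t\le-b/20$. Those with $t<t_0$ add up, in absolute value, to at most $Cb/\sqrt K$ for each neuron. The others vanish for the ReLU. For the softplus they add up to at most $C\sqrt K\,be^{-b/40}=o(b)$, because $b\ge40\log N$. So for large $K_0$, the negligible impulses on any neuron total at most $\varepsilon b$.

For $t_0\le t\le T$, (H2) gives
$$f_{W^t}(e)\le\sqrt m\,\sigma(-b/20)\le\tfrac12<y_0. \tag{4.12}$$
So every non-negligible impulse is nonnegative. By (H2) it acts on a negative neuron, and by (4.11) it is at most $\varepsilon b$.

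*Positive neurons.* We have $P_k^t\ge-\varepsilon b$ for every $k$. Hence (4.10) gives $q^t\ge0$ for all $t\le T+1$, and
$$q^t\ge0.99\,(1-e^{-5})(1-2\varepsilon)\,b\ge0.96\,b\qquad(t_0\le t\le T+1).$$
By (4.2) and (4.9), a positive neuron satisfies, at these times,
$$\xi_k^t\le(0.89+0.01-0.96+0.01)\,b=-b/20.$$

*Negative neurons.* Let $P^*$ be the maximum of $P_k^t$ over negative $k$ and $t\le T+1$. Only half of the neurons are negative, so (4.10) gives
$$q^t\le b+P^*/2+2\varepsilon b.$$
At the time of a non-negligible impulse we have $\xi_k^t>-b/20$, and (4.9) gives $P_k^t\le0.95\,b+q^t$. After the last such time, $P_k$ can grow by at most $2\varepsilon b$. Hence
$$P^*\le1.99\,b+P^*/2,\qquad\text{so}\qquad P^*\le4b.$$
It follows that $\sum_{t\le T}|p_k^t|\le4.02\,b$ and $q^t\le3.02\,b$. By (4.9), $|\xi_k^t|\le5b$ for all neurons. This is (H2) for $T+1$.

### 4.3. Closing the induction

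It remains to prove (H3) for $T+1$. We now know (H1) and (H2) for $T+1$, and therefore also (4.3). Consider the path lengths $L_{kj}$ up to time $T+1$. By (4.6), (4.7), (4.8) with $H=\{j\}$, and Lemma 5,
$$(\operatorname{av}_kL_{kj}^2)^{1/2}\prec\frac{\omega\sqrt N+Z}{\sqrt m}+|u_j|\prec\omega^{1/4}.$$
Lemma 2(i) gives $\varphi_j\prec\omega^{1/6}$. Hence $\varphi_j\le\omega^{1/6-1/100}\le\omega^{1/7}$. This completes the proof of Proposition 1. ∎

### 4.4. Proofs of the negative results

*Proof of Theorem 2.* The bound on $\Theta(W^0)$ is Lemma 1(d). Since $\eta t_0\le1$ and $b/40\ge R/30$, inequality (4.12) gives (b) and the first assertion of (a).

For the ReLU, Proposition 1 holds for all $T$, so (H1) gives $r^t\to0$. For $t\ge t_0$, each nonzero impulse is at least $\eta y_0/\sqrt m$. The impulses are summable by (H2), so only finitely many are nonzero. Consequently $\xi_k^t<0$ for every $k$ and all large $t$. At these times $f_{W^t}(x_0)=0$, and the row of the full NTK matrix indexed by $x_0$ vanishes. Thus the NTK is singular and $\mathcal L(W^t)\to y_0^2/2$. ∎

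*Proof of Theorem 1.* Given $x_0$, the inputs follow the $\tau$-model with $\tau=1$, so that $K=N/d$ and $R=\sqrt{d/m}$ when $\gamma=1$. If $c\le1/5$, the inequalities $N^{1-c}\le m\le d$ imply $N\le d^{5/4}$. Apply Theorem 2 with $\gamma=1$ and $\delta=1/4$. The bound on $\Theta(W^0)$ is understood in these same two regimes, (a) and (b). ∎

*Proof of Corollary 1.* Take $c$ and $K_0$ from Theorem 2, with $\gamma=1$ and with $\delta/2$ in place of $\delta$. Put
$$N_1=\lceil2K_0m\log m\rceil,\qquad d_1=\min\{\lfloor N_1/K_0\rfloor,\lfloor d/2\rfloor\},\qquad\tau^2=K_0d_1/N_1.$$
For $C$ large, $N_1\le N/2$. For large $m$ and $d$ we also have $N_1\le d_1^{3/2-\delta/2}$, $m\ge N_1^{1-c}$ and $N_1/(K_0m)\ge\log N_1$.

Place $N_1$ points of the $\tau$-model in a subspace of dimension $d_1$, with the labels of Theorem 2 and $y_0=1$. Draw the other points uniformly from the unit sphere of the orthogonal complement, and give them any labels $\pm1$.

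The two subspaces are orthogonal, so gradient descent decouples exactly between them. A step size admissible for the whole set is admissible for the first block, and Theorem 2(a) gives the bound on the loss. The matrices $G$ and $\Theta_\infty$ are block diagonal, so (F1) and (2.3) give the bounds on $\|X\|$ and $\Theta_\infty$. The last assertion follows from (F3). ∎

## References

[1] S. Bombari, M. H. Amani and M. Mondelli, *Memorization and optimization in deep neural networks with minimum over-parameterization*, arXiv:2205.10217.

[2] E. Boursier and N. Flammarion, *Early alignment in two-layer networks training is a two-edged sword*, arXiv:2401.10791.

[3] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, *Network size and weights size for memorization with two-layers neural networks*, arXiv:2006.02855.

[4] L. Carvalho, J. L. Costa, J. Mourão and G. Oliveira, *The positivity of the Neural Tangent Kernel*, arXiv preprint, April 2024.

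[5] L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS 2019.

[6] L. Dana, F. Bach and L. Pillaud-Vivien, *Convergence of shallow ReLU networks on weakly interacting data*, arXiv:2502.16977.

[7] A. Daniely, *Memorizing Gaussians with no over-parameterization via gradient descent on neural networks*, arXiv:2003.12895.

[8] S. S. Du, X. Zhai, B. Póczos and A. Singh, *Gradient descent provably optimizes over-parameterized neural networks*, arXiv:1810.02054.

[9] D. Holzmüller and I. Steinwart, *Training two-layer ReLU networks with gradient descent is inconsistent*, J. Mach. Learn. Res. 23 (2022).

[10] A. Jacot, F. Gabriel and C. Hongler, *Neural Tangent Kernel: convergence and generalization in neural networks*, arXiv:1806.07572.

[11] A. Montanari and Y. Zhong, *The interpolation phase transition in neural networks: memorization and generalization under lazy training*, arXiv:2007.12826.

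[12] S. Oymak and M. Soltanolkotabi, *Towards moderate overparameterization: global convergence guarantees for training shallow neural networks*, arXiv:1902.04674.

[13] A. Razborov, *Improved convergence guarantees for shallow neural networks*, arXiv:2212.02323.

[14] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab. 18 (2013).

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[16] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.
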